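# Replica MLE: Top-$K$ Rank Aggregation at the Oracle Limit, for Every Comparison Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Suh (2015) showed that top-$K$ ranking from random Bradley–Terry–Luce comparisons meets no computational barrier, up to constant factors in the sample size. We ask whether this remains true when constants count and the design is arbitrary. The benchmark is an oracle with unlimited computing time that knows the list of preference scores, but not which item holds which score.

Given the same list, our scheme, *Replica MLE*, matches the oracle's expected fraction of missed top-$K$ items to within any prescribed $\varepsilon$. The design may be sparse or dense, passive or adaptive, pairwise or multiway, and the models covered include Bradley–Terry–Luce, Thurstone and Plackett–Luce. For pairwise data and $K$ proportional to the number of items, the running time is almost linear if there are at most polylogarithmically many distinct scores, or if the log dynamic range and the number of comparisons per item are polylogarithmic. On sparse random graphs the list itself can be learned from the data. The scheme maximizes a penalized likelihood over a tree of coupled copies of the unknown scores, which for pairwise data is a minimum cut problem.

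**Keywords:** top-$K$ ranking, random utility models, statistical–computational gaps, FKG inequality, minimum cut

## 1. Introduction and Motivation

Suppose that $n$ items with hidden preference scores are compared noisily, and that we must name the best $K$. Chen and Suh (2015) studied this task under the Bradley–Terry–Luce (BTL) model, with $L$ comparisons on each edge of an Erdős–Rényi graph. They found the minimax sample size up to a constant factor and attained it in nearly linear time. They noted that this rules out a computational barrier in an order-wise sense, and they left general graphs and other choice models open.

An order-wise guarantee says little once the data are too scarce for near-perfect recovery. A constant fraction of the top items will then be missed, and the question is how small that fraction can be made. Computational barriers often appear at this level of precision. In related inference problems, nontrivial accuracy is easy to reach while optimal accuracy is believed to be intractable (Ricci-Tersenghi et al., 2019).

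Ranking could plausibly behave in the same way. The optimal scheme sorts the items by their posterior probability of belonging to the top $K$. Even with two distinct scores, the posterior is a ferromagnetic Ising model with fields of both signs and a cardinality constraint. Without that constraint, approximate counting for general models of this kind is already #BIS-hard, that is, as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).

We therefore study two questions: (a) can an efficient scheme attain the best possible accuracy, constant included? (b) does the answer depend on the design, the choice model or the distribution of the scores?

### 1.1 Main Contributions

Our main result, Theorem 1, is an approximation scheme for optimal top-$K$ ranking with an excess error bound that has no model-dependent constants. It needs no connectivity, expansion, degree bound, score separation or constant dynamic range. Theorem 2 removes the need to know the score list on sparse random graphs. Theorem 3 shows that, for lists with boundedly many distinct scores, the optimal error has no sharp threshold in $L$ on any graph.

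The proof has two ingredients.

First, we reduce sampling to optimization. Maximizing one objective over a tree of replicas gives a sample whose law is within Kullback–Leibler (KL) divergence $O(\eta n)$ of any target distribution. The size of the tree does not depend on $n$. For the posteriors that arise in ranking, the objective is supermodular and can be maximized efficiently (Theorem 4).

Second, we show that this accuracy suffices. In general, two distributions at divergence $O(1)$ can have very different marginals. For ranking posteriors, a divergence of $\eta n$ changes the average marginal by only $O(\sqrt\eta)$ (Theorem 5).

### 1.2 Prior Art

On Erdős–Rényi graphs above the connectivity threshold, Chen et al. (2019) proved that the spectral method and the regularized MLE are each order-wise optimal. Chen, Gao and Zhang (2022) found the sharp minimax exponent for partial recovery and the sharp threshold for exact recovery. General and semi-random graphs are treated by Hendrickx et al. (2020), Yanxi Chen (2023), Yang et al. (2024), Han et al. (2026) and Yang and Ma (2026). These works concern rates, exponents and consistency, rather than the optimal error for a given design and score list.

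Cantwell and Moore (2022) proposed belief propagation for ranking posteriors and supported it by cavity calculations and experiments. In community detection, optimality results for belief propagation hold for two symmetric communities (Yu and Polyanskiy, 2022), but the underlying uniqueness property can fail for more (Gu and Polyanskiy, 2023). If the scores have a log-concave prior, the posterior can be sampled in polynomial time (Lovász and Vempala, 2007). This excludes clustered scores, such as the two-valued lists in the lower bound of Chen and Suh. We know of no earlier guarantee like Theorem 1.

Our method borrows several ideas. Random linear perturbations come from perturb-and-MAP (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012). Djolonga and Krause (2014) used submodular optimization to bound partition functions. Coupled replicas appear in Baldassi et al. (2016), and scenario trees are standard in stochastic programming (Shapiro, 2006). Our objective is a relative of the Boué–Dupuis (1998) formula, and we analyze it by stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Using the FKG inequality to control individual coordinates through their sum goes back to Newman (1980); see also Chatterjee (2015).

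### 1.3 Organization and Notation

Section 2 defines the problem, Section 3 states the ranking results, and Section 4 presents the algorithm. Appendices A and B contain the proofs. Appendix C lists the standard facts (F1)–(F6) that they use.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathrm{Ent}$ for Shannon entropy, $I$ for mutual information, and $\mu(f)$ for the mean of $f$ under $\mu$. Logarithms are natural. A function $H$ is *supermodular* if $H(x\vee x')+H(x\wedge x')\ge H(x)+H(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. In that case $e^H$ is *log-supermodular*.

## 2. Problem Setup

**Comparison Model and Assumptions.**

- *Preference Scores.* Fix a list $w_1\ge\dots\ge w_n>0$, and put $\theta_r=\log w_r$ and $B=\theta_1-\theta_n$. A uniformly random permutation gives item $i$ the rank $\mathrm{rk}(i)$. For $1\le K<n$, the target is $\mathcal T=\{i:\mathrm{rk}(i)\le K\}$.

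- *Comparisons.* When a group $A$ is compared, each $i\in A$ receives the utility $\theta_{\mathrm{rk}(i)}+\xi_i$, with fresh i.i.d. noise. We observe the winner or the whole order. The noise has a known positive log-concave density and satisfies
$$\mathsf{KL}(\xi\,\|\,\xi+u)\le u^2\qquad(|u|\le1).\tag{1}$$
Gumbel noise gives the BTL and Plackett–Luce models, and the divergence in (1) is then $e^u-1-u$. Gaussian noise gives the Thurstone model, with divergence $u^2/2$.

- *Design.* A bounded number of groups is compared in sequence. Each group may be chosen at random and may depend on the earlier groups and outcomes. The data $y$ record all groups and outcomes, and $\mathcal E$ is the set of distinct groups. Let $\bar d\ge1$ be such that the expected sum of the group sizes, counting repeats, is at most $n\bar d$. In the model of Chen and Suh one can take $\bar d=np_{\rm obs}L$.

- *Score Levels.* Given $\eta\in(0,1/2]$, cut $[\theta_n,\theta_1]$ into intervals of length $\sqrt{\eta/\bar d}$. Ranks whose log-scores lie in the same interval form a block. If ranks $K$ and $K+1$ share a block, split it between them. Number the nonempty blocks $1,\dots,q$ from worst to best. Then
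$$2\le q\le\min\Big\{\#\{\text{distinct scores}\}+1,\ \ B\sqrt{\bar d/\eta}+2\Big\}.\tag{2}$$
Let $\pi_k$ be the fraction of ranks in block $k$, and $\vartheta_k$ its smallest log-score. The *level* $x_i\in[q]$ of item $i$ is the block containing its rank. Thus $\mathcal T=\{i:x_i>q_0\}$ for some $q_0$.

**Performance Metric.** A scheme $\psi$ returns $K$ items. Its risk and the oracle risk are
$$R(\psi)=\frac1K\,\mathbb E\,|\mathcal T\setminus\psi(y)|,\qquad R^*=\inf_\psi R(\psi).$$
The infimum allows any dependence on the score list and any amount of computation. If the design is invariant under relabeling, as the Erdős–Rényi design is, then $R^*$ is also the minimax risk over the $n!$ assignments of ranks.

## 3. Exact Ranking Limits

**Theorem 1 (Attaining the Oracle Risk).** *Let $0<\varepsilon\le1/13$, put $\eta=\varepsilon^2K/n$, and suppose that*
$$q\log(n+1)\le\varepsilon^2K.\tag{3}$$
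*For every design and noise law of Section 2, Replica MLE, given the score list, satisfies*
$$R(\psi)\le R^*+13\varepsilon.$$
*It also returns a number $\hat R$ with $|\mathbb E\hat R-R^*|\le13\varepsilon$. Its running time is $\Gamma\cdot(n+|\mathcal E|)^{1+o(1)}$ for pairwise comparisons, and $\Gamma$ times a polynomial in the input size in general, where*
$$\Gamma=e^{O(M\log M)},\qquad M=O\big(\eta^{-1}\log^2(q/\eta)\big).$$
*All implied constants are universal.*

**Remark.** The input is the table of outcome counts for each distinct group. An arithmetic operation, a Gaussian draw and an evaluation of an outcome probability each count as one step. We suppress logarithms of the magnitudes of the numbers involved.

In the sparse version of the Chen–Suh model, the score list need not be supplied.

**Theorem 2 (Unknown Scores).** *Fix $d,B_0,\alpha>0$, $L\ge1$ and $0<\varepsilon\le1/13$. Let each edge of $\mathcal G_{n,d/n}$ carry $L$ BTL comparisons. There is a scheme that does not use the score list, runs in expected time $n^{1+o(1)}$, and satisfies*
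$$R(\psi)\le R^*+13\varepsilon+o(1)$$
*uniformly over all lists with $B\le B_0$ and all $\alpha n\le K<n$.*

The same tools show that the oracle risk varies gradually with the amount of data.

**Theorem 3 (No Sharp Threshold).** *Suppose that the list has at most $q-1$ distinct scores. Fix a non-adaptive design, and let $R^*(L)$ be the oracle risk when each group is compared $L$ times. For $L<L'$,*
$$0\le R^*(L)-R^*(L')\le2.1\sqrt{\frac{(1-L/L')\,n\log q+2q\log(n+1)}{K}}.$$

To interpret Theorem 1, take pairwise data, $K\ge\alpha n$, and fixed $\alpha$ and $\varepsilon$.

- **Few Distinct Scores.** If the list has boundedly many values, then $\Gamma$ is a constant. This holds whatever the graph, the number of repeats and the gaps between the values.

- **Arbitrary Scores.** If $B\sqrt{\bar d}\le\exp((\log n)^{0.49})$, then $\Gamma=n^{o(1)}$. Condition (3) allows $B\sqrt{\bar d}$ up to order $n/\log n$, and $\Gamma$ is quasi-polynomial throughout that range. In the Chen–Suh model, a pilot estimate restores almost linear time over the whole range (Section 4.3).

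- **Vanishing Excess Risk.** If $B\sqrt{\bar d}$ is polylogarithmic, one may even take $\varepsilon=(\log n)^{-0.49}$ and keep $\Gamma=n^{o(1)}$. An almost linear-time scheme then has risk $R^*+o(1)$ on every design.

- **Passive vs. Active Ranking.** The theorem applies to data collected by any active policy. It optimizes the final decision, not the policy.

## 4. Ranking Scheme: Replicas Meet MLE

The algorithm uses a *working model* $\mathbb Q$. In it the levels are i.i.d. with law $\pi$, item $i$ has log-score $\vartheta_{x_i}$, and the design rule is unchanged. The design probabilities cancel in Bayes' formula, so the working posterior is $\mu_y(x)\propto e^{H(x)}$, where
$$H(x)=\sum_{i=1}^n\log\pi_{x_i}+\sum_{t}\log\mathbb Q\big(\text{outcome of comparison }t\mid\text{its group},\,x\big).\tag{4}$$
We write $\mathbb P$ for the true joint law of $(x,y)$.

### 4.1 Algorithm: Replica MLE

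Put $\rho=\eta/\log q$ and define
$$s_0=0,\qquad s_k=\frac{\eta}{q^2}(1+\rho)^{k-1}\ \ (k\ge1),\qquad\delta_k=s_k-s_{k-1}.$$
Let $M$ be the least $k$ with $s_k\ge\eta^{-2}$, and let $b=M^6$.

Take the complete $b$-ary tree of depth $M$, and write $a|k$ for the depth-$k$ ancestor of a leaf $a$. Each non-root node $u$ carries an independent vector $g_u\sim N(0,I_n)$. Each leaf carries a *replica* $x^a\in[q]^n$, and $m_v$ denotes the average of the replicas below node $v$. The objective is
$$J=\frac1{b^M}\sum_{a}\Big\{H(x^a)+\sum_{k=1}^M\Big[\sqrt{\delta_k}\,\langle g_{a|k},\,x^a-m_{a|k-1}\rangle-\frac{\delta_k}2\|x^a-m_{a|k-1}\|^2\Big]\Big\}.\tag{5}$$

> **Algorithm 1: Replica MLE**
>
> **Input:** the data, the score list, $K$, $\bar d$ and $\varepsilon$.
>
> 1. Form the levels with $\eta=\varepsilon^2K/n$, and the function $H$ in (4).
> 2. In each of $\lceil\eta^{-2}\rceil$ independent runs, draw the vectors $g_u$ and find replicas that maximize $J$ to within $\eta n$.
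> 3. Let $\hat p_i$ be the fraction of pairs (run, leaf) with $x_i^a>q_0$.
>
> **Output:** a set $\hat{\mathcal T}$ of $K$ items with the largest $\hat p_i$, and $\hat R=1-\frac1K\sum_{i\in\hat{\mathcal T}}\hat p_i$.

The bracketed terms in (5) stand in for entropy. A replica gains by aligning with the noise on its path and pays for straying from its relatives. Such alignment carries information about the noise, so the net gain is essentially bounded by the replica's entropy. Stochastic localization nearly attains this bound. Maximizing $J$ therefore nearly maximizes mean log-weight plus entropy, a quantity whose unique maximizer is the target distribution.

**Theorem 4 (Sampling by Optimization).** *Let $q\ge2$ and $0<\eta\le1/2$. Let $H:[q]^n\to\mathbb R$ be any function, and $\mu=e^H/Z$ the corresponding distribution. Maximize (5) to within $\eta n$, and let $\nu$ be the law of the replica at a uniformly random leaf, averaged over the noise. Then*
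$$\mathsf{KL}(\nu\,\|\,\mu)\le9\eta n.$$
*If $H$ is supermodular, the maximization takes $e^{O(M\log M)}\mathrm{poly}(n)$ steps and evaluations of $H$. If $H$ is a sum of one-variable terms and $N$ supermodular two-variable terms, it takes $e^{O(M\log M)}(n+N)^{1+o(1)}$ steps.*

### 4.2 From Divergence to Itemwise Accuracy

For a general distribution, Theorem 4 says nothing about marginals, since $\nu$ might sit on a rare phase of $\mu$. Ranking posteriors are protected against this. Positive correlations make the *number* of top items the statistic that is most sensitive to a perturbation. That number is concentrated under the prior, and hence under a typical posterior.

**Theorem 5 (Stability).** *Let $\mathbb Q$ be a law of $(x,y)$ under which the $x_i\in[q]$ are independent, $y$ takes finitely many values, and every posterior $\mu_y$ is positive and log-supermodular. Let $f_i=\mathbf 1\{x_i>q_0\}$ and $K=\sum_i\mathbb Q(f_i)$.*

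*Draw $y$ from any law $\mathbb P_y$, and let $\nu$ be any random distribution on $[q]^n$, possibly dependent on $y$. If $0<\tau\le1$ and*
$$\mathbb E\,\mathsf{KL}(\nu\,\|\,\mu_y)+2\,\mathsf{KL}(\mathbb P_y\,\|\,\mathbb Q_y)\le\tau^2K,$$
*then*
$$\mathbb E\sum_{i=1}^n|\nu(f_i)-\mu_y(f_i)|\le2.1\,\tau K.$$

We apply this theorem twice, once to the output of the algorithm and once to the true posterior.

### 4.3 Discussion

**Using a Pilot Estimate.** Suppose that a preliminary estimate gives each item a window of $q'\ge2$ consecutive levels, and that all true levels lie in their windows with probability at least $1-\beta$. Restrict the replicas to these windows. Then $q'$ replaces $q$ in the tree parameters and in $\Gamma$, and the excess risk is at most $13\varepsilon+2\beta$ (Appendix A.3).

In the Chen–Suh model, with bounded range and $np_{\rm obs}\ge C\log n$, the centered log-scores can be estimated with high probability to entrywise accuracy $O(\sqrt{\log n/\bar d})$ in nearly linear time (Chen and Suh, 2015; Chen et al., 2019). Hence $q'=O(\sqrt{\log n/\eta})$, and $\Gamma=n^{o(1)}$ for fixed $\eta$.

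**Dependence on the Accuracy.** The factor $\Gamma$ is very large, so the algorithm is not practical as stated. A version of Theorem 4 with time polynomial in $1/\eta$ would, by Pinsker's inequality, sample ferromagnetic Ising models with arbitrary fields in total variation. It would therefore give a fully polynomial randomized approximation scheme for #BIS.

## 5. Conclusion

When $K$ is proportional to $n$, the absence of a computational barrier found by Chen and Suh extends to the exact optimal error, over a wide range of score lists and for every design and choice model considered here.

Several questions remain open. Our running time is exponential in $n/K$, so the results do not cover very small $K$ or the optimal probability of exact recovery. On irregular designs with polynomially many levels, the time is only quasi-polynomial. Finally, we remove the need for the score list only on sparse random graphs.

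## Appendix A. Performance Guarantees for Replica MLE

### A.1 Proof of Theorem 4

The definition of $M$ gives $(M-1)\rho\ge\log(q^2/\eta^3)>3$. Hence $M\ge5$, $\log q\le\eta M$ and $1/M\le\eta$. With $b=M^6$, it follows that
$$\frac{2\log q}{b}\le\frac\eta2,\qquad\frac{M^2\log(qb^M)}{b}\le\frac{1+6\log M}{M^3}\le\eta.\tag{6}$$
Since $\rho\le1$, we also have $M=O(\eta^{-1}\log^2(q/\eta))$.

**Step 1: an upper bound on the objective.** Let the replicas be chosen in any way, with arbitrary dependence on all the noise, and let $\nu$ be the law at a random leaf. We claim that
$$\mathbb EJ\le\nu(H)+\mathrm{Ent}(\nu)+\eta n=\log Z-\mathsf{KL}(\nu\|\mu)+\eta n.\tag{7}$$

For a node $v$, let $W_v$ consist of the noise vectors and the means $m_{v'}$ at all nodes $v'$ on the path from the root to $v$, inclusive. Fix a leaf $a$ and a depth $k$. Put $v=a|k-1$, $u=a|k$ and $\phi=\sqrt{\delta_k}(x^a-m_v)$, so that $\phi$ is a function of $(x^a,W_v)$.

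If $g_u$ were independent of $(x^a,W_v)$, then $\exp(\langle g_u,\phi\rangle-\|\phi\|^2/2)$ would have mean one. Applying (F1) to the joint law and the product of the marginals gives
$$\mathbb E\Big[\langle g_u,\phi\rangle-\tfrac12\|\phi\|^2\Big]\le I(g_u;x^a,W_v)=I(g_u;W_v)+I(g_u;x^a\mid W_v).\tag{8}$$

Since $W_u$ contains $(W_v,g_u)$, the last term is at most $\mathrm{Ent}(x^a\mid W_v)-\mathrm{Ent}(x^a\mid W_u)$. These differences telescope over $k$, and their sum is at most $\mathrm{Ent}(x^a)$.

For the other term, the vectors $g_u$ at the children of $v$ are independent of each other and of the noise recorded in $W_v$. The rest of $W_v$ consists of at most $M$ means, each coordinate of which has at most $qb^M$ possible values. Thus
$$\sum_{u\text{ child of }v}I(g_u;W_v)\le I\big((g_u)_u;W_v\big)\le Mn\log(qb^M).$$
Averaging over the leaves divides this bound by $b$, and summing over depths multiplies it by $M$. By (6), the total is at most $\eta n$.

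Finally, the average of $\mathrm{Ent}(x^a)$ over leaves is at most $\mathrm{Ent}(\nu)$, by concavity. This proves (7).

**Step 2: a lower bound on the maximum.** We claim that
$$\mathbb E\max J\ge\log Z-7\eta n.\tag{9}$$

Let $X\sim\mu$ and $z_s=sX+\mathsf B_s$, where $\mathsf B$ is an independent standard Brownian motion in $\mathbb R^n$. Put
$$\bar X_s=\mathbb E[X\mid z_{[0,s]}],\qquad e(s)=\mathbb E\|X-\bar X_s\|^2,\qquad V_s=z_s-\int_0^s\bar X_t\,dt.$$
The function $e$ is nonincreasing, and $e(0)\le nq^2/4$. By (F4), $V$ is a Brownian motion in the filtration of $z$, and
$$\mathcal I:=I(X;z_{[0,s_M]})=\tfrac12\int_0^{s_M}e(s)\,ds.$$
Since $\mathsf B$ is independent of $X$,
$$\mathbb E\langle V_{s_k}-V_{s_{k-1}},X\rangle=\int_{s_{k-1}}^{s_k}\mathbb E\langle X-\bar X_s,X\rangle\,ds=\int_{s_{k-1}}^{s_k}e(s)\,ds.\tag{10}$$

Now let the process $z$ branch along the tree. A node at depth $k-1$ holds a path on $[0,s_{k-1}]$. Its $b$ children continue that path to time $s_k$, independently, according to the conditional law of $z$ given its past. For a node $u$ at depth $k$, let $g_u$ be the increment of $V$ over the last segment, divided by $\sqrt{\delta_k}$.

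Given all paths at smaller depths, the vectors at depth $k$ are independent standard Gaussians. The whole family $(g_u)$ therefore has the law required in (5). At each leaf, draw $x^a$ independently from the law of $X$ given that leaf's path. Each pair (path, replica) then has the law of $(z,X)$. These replicas are feasible, so their value of $J$ is a lower bound on $\max J$.

We evaluate the three parts of $\mathbb EJ$.

- The first part equals $\mu(H)$.
- Let $u$ be a child of $v$. A replica below $v$ but not below $u$ is independent of $g_u$, given the path at $v$. By (10), the linear term at depth $k$ has mean $(1-1/b)\int_{s_{k-1}}^{s_k}e$.
- The mean $m_v$ minimizes the average squared distance to the replicas below $v$. Comparing it with $\bar X_{s_{k-1}}$ shows that the penalty at depth $k$ has mean at most $\delta_ke(s_{k-1})/2$.

The first penalty is at most $s_1nq^2/8=\eta n/8$. For $k\ge2$ we have $\delta_k\le(1+\rho)\delta_{k-1}$, so
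$$\delta_ke(s_{k-1})\le(1+\rho)\int_{s_{k-2}}^{s_{k-1}}e(s)\,ds.$$
Adding the three parts, and using $\mathcal I\le n\log q$ and (6), we obtain
$$\mathbb EJ\ge\mu(H)+\Big(1-\rho-\frac2b\Big)\mathcal I-\frac{\eta n}8\ge\mu(H)+\mathcal I-2\eta n.\tag{11}$$

It remains to compare $\mathcal I$ with $\mathrm{Ent}(\mu)$. Write $s=s_M\ge\eta^{-2}\ge4$. Rounding a coordinate of $z_s/s$ to the nearest integer gives $X_i+D_i$, where $D_i$ is a rounded $N(0,1/s)$ variable. Rounding at most doubles an absolute value, so $\mathbb E|D_i|\le\mathbb ED_i^2\le4/s$. Bounding entropy by cross-entropy against the law proportional to $s^{-|j|}$ on $\mathbb Z$ gives
$$\mathrm{Ent}(D_i)\le\frac{4\log s}{s}+\log\frac{s+1}{s-1}\le\frac{4\log s+3}{s}\le\frac5{\sqrt s}\le5\eta.$$
Hence $\mathcal I\ge\mathrm{Ent}(\mu)-5\eta n$. Since $\mu(H)+\mathrm{Ent}(\mu)=\log Z$, (11) implies (9).

For replicas within $\eta n$ of the maximum, (7) and (9) together give $\mathsf{KL}(\nu\|\mu)\le9\eta n$.

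**Step 3: computation.** The noise terms in (5) are linear in the replicas. If $v$ has $\ell$ leaves below it, then
$$\sum_{a\text{ below }v}\|x^a-m_v\|^2=\frac1{2\ell}\sum_{a,a'\text{ below }v}\ \sum_{i}(x_i^a-x_i^{a'})^2.$$
The function $-(t-t')^2$ is supermodular. Thus $J$ is supermodular in all $nb^M$ variables whenever $H$ is supermodular.

Encode each variable $t\in[q]$ by the bits $\mathbf 1\{t>k\}$, $1\le k<q$. The valid encodings form a family closed under union and intersection, so (F6) gives the first running time.

For the second we use the standard cut construction (Ishikawa, 2003; Schlesinger and Flach, 2006). A supermodular two-variable term equals an affine function of the bits plus
$$\sum_{k,l}c_{kl}\,\mathbf 1\{t>k\}\,\mathbf 1\{t'>l\},$$
where the $c_{kl}\ge0$ are its mixed second differences. For bits $\zeta,\zeta'$ we have $-c\zeta\zeta'=c\zeta(1-\zeta')-c\zeta$. So $-J$ is a constant plus a directed source–sink cut function, and arcs of large capacity enforce valid encodings.

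The network has $m=O(q^2(n+N)b^{2M})$ arcs. Rounding the capacities down to multiples of $\eta n/m$ lowers every cut by at most $\eta n$. Now apply (F6) and use $q\le e^M$. ∎

### A.2 Proof of Theorem 5

Fix $y$ and $\nu$, and write $\mu=\mu_y$. For $A\subseteq[n]$, put $F_A=\sum_{i\in A}(f_i-\mu(f_i))$. This function is nondecreasing and has $\mu$-mean zero. Choose $A=\{i:\nu(f_i)\ge\mu(f_i)\}$. By (F1),
$$\tau\sum_i|\nu(f_i)-\mu(f_i)|=\nu(\tau F_A-\tau F_{A^c})\le\mathsf{KL}(\nu\|\mu)+\log\mu\big(e^{\tau F_A}e^{-\tau F_{A^c}}\big).$$

The two exponentials are monotone in opposite directions, so (F2) gives
$$\mu\big(e^{\tau F_A}e^{-\tau F_{A^c}}\big)\le\mu(e^{\tau F_A})\,\mu(e^{-\tau F_{A^c}}).$$
By Jensen's inequality $\mu(e^{\tau F_{A^c}})\ge1$, and a second use of (F2) gives
$$\mu(e^{\tau F_A})\le\mu(e^{\tau F_A})\,\mu(e^{\tau F_{A^c}})\le\mu(e^{\tau F_{[n]}}).$$
In the same way, $\mu(e^{-\tau F_{A^c}})\le\mu(e^{-\tau F_{[n]}})$. Let $S=\sum_if_i$. The centering constants cancel, leaving
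$$\tau\sum_i|\nu(f_i)-\mu_y(f_i)|\le\mathsf{KL}(\nu\|\mu_y)+\log\mu_y(e^{\tau S})+\log\mu_y(e^{-\tau S}).\tag{12}$$

Now average over $y$. By (F1) and the independence of the $x_i$ under $\mathbb Q$,
$$\mathbb E\log\mu_y(e^{\pm\tau S})\le\mathsf{KL}(\mathbb P_y\|\mathbb Q_y)+\log\mathbb Q(e^{\pm\tau S})\le\mathsf{KL}(\mathbb P_y\|\mathbb Q_y)+K(e^{\pm\tau}-1).$$
For $\tau\le1$ we have $e^\tau+e^{-\tau}-2\le1.1\tau^2$. The right side of (12) therefore has mean at most $2.1\tau^2K$. Dividing by $\tau$ finishes the proof. ∎

### A.3 Proof of Theorem 1

**Lemma 6.** *Every term of (4) is finite and supermodular. Moreover,*
$$\Upsilon:=\mathsf{KL}(\mathbb P\|\mathbb Q)\le q\log(n+1)+\eta n.$$

*Proof.* An outcome specifies a set $\mathcal O$ of utility vectors through inequalities $u_i>u_j$. This set is closed under $\vee$ and $\wedge$. If $p$ is the noise density, log-concavity makes $p(u_i-t_i)$ log-supermodular in $(u_i,t_i)$. By (F3), the outcome probability
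$$\int\mathbf 1_{\mathcal O}(u)\prod_{i\in A}p(u_i-t_i)\,du$$
is log-supermodular in the log-scores $t$, and it is positive. The nondecreasing substitution $t_i=\vartheta_{x_i}$ preserves both properties.

Under $\mathbb P$, the vector $x$ has the law $\pi^{\otimes n}$ conditioned on having empirical distribution $\pi$. By (F5), the two laws of $x$ are at divergence at most $q\log(n+1)$.

By convexity, the conditional divergence of $y$ given $x$ can only increase if we condition $\mathbb P$ on all the ranks. Each log-score is within $\sqrt{\eta/\bar d}\le1$ of its working value. By (1) and data processing, a comparison of a group $A$ contributes at most $|A|\eta/\bar d$ to the chain rule. The choice of groups contributes nothing, since the design rule is the same under both laws. The expected total is at most $\eta n$. ∎

By (3) and the chain rule,
$$\Upsilon=\mathsf{KL}(\mathbb P_y\|\mathbb Q_y)+\mathbb E\,\mathsf{KL}\big(\mathbb P(\cdot\mid y)\,\|\,\mu_y\big)\le2\varepsilon^2K.\tag{13}$$
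Let $\nu_y$ be the law in Theorem 4 for the function (4), and define
$$p_i^*=\mathbb P(i\in\mathcal T\mid y),\qquad p_i=\mu_y(f_i),\qquad\bar p_i=\nu_y(f_i).$$
We compare these vectors in turn.

- Theorem 5 with $\nu=\mathbb P(\cdot\mid y)$ and $\tau=2\varepsilon$ gives $\mathbb E\|p^*-p\|_1\le4.2\,\varepsilon K$.
- By Theorem 4, $\mathsf{KL}(\nu_y\|\mu_y)\le9\varepsilon^2K$. So Theorem 5 applies to $\nu_y$ with $\tau=\sqrt{14}\,\varepsilon$, and gives $\mathbb E\|\bar p-p\|_1\le7.9\,\varepsilon K$.
- Given $y$, $\hat p_i$ is an average of at least $\eta^{-2}$ independent $[0,1]$-valued variables with mean $\bar p_i$. Hence $\mathbb E\|\hat p-\bar p\|_1\le\eta n/2\le\varepsilon K/2$.

Therefore $\mathbb E\|\hat p-p^*\|_1\le13\varepsilon K$.

Given $y$, a set $\mathcal S$ of size $K$ has risk $1-\frac1K\sum_{i\in\mathcal S}p_i^*$. Let $\mathcal S^*$ minimize it. Since $\hat{\mathcal T}$ maximizes the sum of $\hat p$,
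$$\sum_{i\in\mathcal S^*}p_i^*-\sum_{i\in\hat{\mathcal T}}p_i^*\le\sum_{i\in\mathcal S^*\triangle\hat{\mathcal T}}|p_i^*-\hat p_i|\le\|\hat p-p^*\|_1.$$
This proves the risk bound. The sums of the $K$ largest entries of $\hat p$ and $p^*$ also differ by at most $\|\hat p-p^*\|_1$, which proves the claim about $\hat R$. The running time follows from Theorem 4 and Lemma 6, since there are at most $M^2$ runs. ∎

*The pilot version.* Let $\mathcal W$ be the product of the windows, and call $y$ good if $\mathbb P(x\in\mathcal W\mid y)\ge1/2$. Bad data have probability at most $2\beta$. For good $y$, data processing gives
$$\log\frac1{\mu_y(\mathcal W)}\le2\,\mathsf{KL}\big(\mathbb P(\cdot\mid y)\,\|\,\mu_y\big)+2\log2.$$
Theorem 4, applied to $\mu_y(\cdot\mid\mathcal W)$, gives $\mathsf{KL}(\nu_y\|\mu_y)\le9\eta n+\log(1/\mu_y(\mathcal W))$.

For the analysis, sample from $\mu_y$ instead on bad data. This changes the risk by at most $2\beta$. The left side of the hypothesis of Theorem 5 is then at most $9\eta n+2\Upsilon+2\log2\le14\varepsilon^2K$, by (3) and (13). The preceding proof applies unchanged.

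## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

**Estimating the list.** Shift the log-scores into $[0,B_0]$, and let $\varphi_n:[0,1]\to[0,B_0]$ be their nondecreasing quantile function. Write $\sigma(t)=1/(1+e^{-t})$. For a nondecreasing $\varphi:[0,1]\to[0,B_0]$, define
$$h_\varphi(u)=\int_0^1\sigma(\varphi(u)-\varphi(v))\,dv,\qquad\Pi_\varphi=\int_0^1\mathrm{Poisson}\big(d\,h_\varphi(u)\big)\,du.$$
These functions $\varphi$ form a compact subset of $L^1$, and $\varphi\mapsto\Pi_\varphi$ is continuous in total variation.

The law $\Pi_\varphi$ determines $\varphi$ up to a shift. Indeed, if $\Pi_\varphi=\Pi_{\varphi'}$, generating functions show that $h_\varphi$ and $h_{\varphi'}$ have the same distribution. Both are nondecreasing, so they agree almost everywhere. With $\Delta=\varphi-\varphi'$,
$$0=\int\Delta\,(h_\varphi-h_{\varphi'})=\frac12\iint(\Delta(u)-\Delta(v))\big[\sigma(\varphi(u)-\varphi(v))-\sigma(\varphi'(u)-\varphi'(v))\big]\,du\,dv.$$
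The last integrand is positive unless $\Delta(u)=\Delta(v)$. Hence $\Delta$ is constant almost everywhere.

Let $N_i$ count the neighbors that item $i$ beats in the first of their $L$ comparisons. Put $j_n=\lceil\log\log n\rceil$. Consider the nondecreasing functions with $j_n$ equal-length steps and values in $\{0,B_0/j_n,\dots,B_0\}$. There are at most $4^{j_n}$ of them. Choose among them the function $\hat\varphi$ for which $\Pi_{\hat\varphi}$ is closest in total variation to the empirical law of the $N_i$. We claim that, for every sequence of lists,
$$\min_{c\in\mathbb R}\|\hat\varphi-\varphi_n-c\|_{L^1}\to0\quad\text{in probability}.\tag{14}$$

By passing to subsequences, we may assume that $\varphi_n\to\varphi$. Given the ranks, $N_i$ is a sum of independent Bernoulli variables with means at most $d/n$. It is therefore within $O(1/n)$, in total variation, of a Poisson variable with the same mean. Two counts $N_i,N_j$ depend on only one common pair, which is an edge with probability $d/n$. By Chebyshev's inequality, the empirical law converges to $\Pi_\varphi$ in probability. The candidates become dense, so $\Pi_{\hat\varphi}\to\Pi_\varphi$ as well. Compactness and identifiability now give (14).

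**Ranking.** Let $\eta=\varepsilon^2K/n$ and $r=\lceil dLB_0^2/\eta\rceil$, which is bounded. Divide the ranks into $r$ consecutive blocks whose sizes differ by at most one. Let $\vartheta$ and $\hat\vartheta$ be the block averages of $\varphi_n$ and $\hat\varphi$. If necessary, split one block between ranks $K$ and $K+1$, giving both parts the old value. Run Algorithm 1 with these levels and the values $\hat\vartheta$.

For the analysis, let $\mathbb Q$, $H$ and $\mu_y$ be defined using the deterministic values $\vartheta$. The errors $\Delta_i=\theta_{\mathrm{rk}(i)}-\vartheta_{x_i}$ satisfy $\sum_i\Delta_i^2\le2nB_0^2/r$, because the oscillations within the blocks sum to at most $B_0$. A BTL comparison of $i$ and $j$ contributes divergence at most $(\Delta_i-\Delta_j)^2/8\le(\Delta_i^2+\Delta_j^2)/4$. As in Lemma 6,
$$\Upsilon\le(r+1)\log(n+1)+\frac{dL}4\cdot\frac{2nB_0^2}{r}\le2\varepsilon^2K$$
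for large $n$. So (13) holds.

The function used by the algorithm differs from $H$, uniformly in $x$, by at most
$$\omega=2L|\mathcal E|\min_c\|\hat\vartheta-\vartheta-c\|_\infty.$$
By (14), the boundedness of $r$, and the Cauchy–Schwarz inequality, $\mathbb E\omega=o(n)$. Theorem 4 then gives
$$\mathbb E\,\mathsf{KL}(\nu_y\|\mu_y)\le9\eta n+2\,\mathbb E\omega\le10\varepsilon^2K$$
for large $n$. The argument of Appendix A.3 applies with the same values of $\tau$. Since the sequence of lists and of $K$ was arbitrary, the bound is uniform. ∎

### B.2 Proof of Theorem 3

Use one level for each distinct score, with a split between ranks $K$ and $K+1$. There is no rounding, so the proof of Lemma 6 gives $\Upsilon\le q\log(n+1)$.

Let $y$ and $y'$ be the data after $L$ and $L'$ rounds. Given $x$ and the design, the rounds are i.i.d. The information about $x$ added by each successive round is therefore nonincreasing, and the total is at most $n\log q$. Thus
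$$I(x;y'\mid y)\le(1-L/L')\,n\log q.$$
For $\nu=\mathbb P(\cdot\mid y')$, it follows that
$$\mathbb E\,\mathsf{KL}(\nu\|\mu_y)+2\,\mathsf{KL}(\mathbb P_y\|\mathbb Q_y)\le I(x;y'\mid y)+2\Upsilon\le\tau^2K,$$
where $\tau$ is the square root in the statement.

If $\tau>1$ there is nothing to prove. Otherwise Theorem 5 applies. As in Appendix A.3, the scheme that selects the $K$ largest $\mu_y(f_i)$ has risk at most $R^*(L')+2.1\tau$, and it uses only $y$. The lower bound holds because extra data can be ignored. ∎

## Appendix C. Standard Facts

**(F1) Gibbs variational inequality.** For probability laws $P,Q$ and a $P$-integrable $\phi$, one has $P(\phi)\le\mathsf{KL}(P\|Q)+\log Q(e^\phi)$.

**(F2) FKG inequality** (Fortuin et al., 1971). Under a log-supermodular law on $[q]^n$, any two nondecreasing functions have nonnegative covariance.

**(F3) Marginalization** (Karlin and Rinott, 1980). If $F\ge0$ on $\mathbb R^m$ satisfies $F(u\vee u')F(u\wedge u')\ge F(u)F(u')$, then so does its integral over any subset of the coordinates.

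**(F4) Gaussian observations** (Duncan, 1970; Liptser and Shiryaev, 2001). Let $z_s=sX+\mathsf B_s$, with $X$ bounded and independent of the Brownian motion $\mathsf B$, and let $\bar X_s=\mathbb E[X\mid z_{[0,s]}]$. Then $z_s-\int_0^s\bar X_t\,dt$ is a standard Brownian motion in the filtration of $z$, and $I(X;z_{[0,s]})=\frac12\int_0^s\mathbb E\|X-\bar X_t\|^2dt$.

**(F5) Types** (Cover and Thomas, 2006, Chapter 11). If $\pi$ is a law on $[q]$ and every $n\pi_k$ is an integer, then $n$ i.i.d. draws from $\pi$ have empirical distribution $\pi$ with probability at least $(n+1)^{-q}$.

**(F6) Optimization.** Consider a family of sets closed under union and intersection and specified by implications between elements. A submodular function on it can be minimized with polynomially many operations and evaluations (Schrijver, 2000). A minimum cut in a network with $m$ arcs and integer capacities at most $U$ can be found deterministically in time $m^{1+o(1)}\,\mathrm{polylog}\,U$ (van den Brand et al., 2023).

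## References

- C. Baldassi, C. Borgs, J. Chayes, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina (2016). Unreasonable effectiveness of learning neural networks. *PNAS*.
- M. Boué and P. Dupuis (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.*
- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*.
- G. Cantwell and C. Moore (2022). Belief propagation for permutations, rankings, and partial orders. arXiv:2110.00513.
- S. Chatterjee (2015). Absence of replica symmetry breaking in the random field Ising model. *Comm. Math. Phys.*
- P. Chen, C. Gao and A. Y. Zhang (2022). Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. *Ann. Statist.*
- Yanxi Chen (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
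- Y. Chen, J. Fan, C. Ma and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.*
- Y. Chen and C. Suh (2015). Spectral MLE: top-$K$ rank aggregation from pairwise comparisons. arXiv:1504.07218.
- T. Cover and J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- J. Djolonga and A. Krause (2014). From MAP to marginals: variational inference in Bayesian submodular models. *NIPS*.
- T. Duncan (1970). On the calculation of mutual information. *SIAM J. Appl. Math.*
- A. El Alaoui and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- C. Fortuin, P. Kasteleyn and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*
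- L. Goldberg and M. Jerrum (2007). The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*
- Y. Gu and Y. Polyanskiy (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
- R. Han, Y. Luo and Y. Xu (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- T. Hazan and T. Jaakkola (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.
- J. Hendrickx, A. Olshevsky and V. Saligrama (2020). Minimax rate for learning from pairwise comparisons in the BTL model. *ICML*.
- H. Ishikawa (2003). Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI*.
- S. Karlin and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.*
- R. Liptser and A. Shiryaev (2001). *Statistics of Random Processes*, 2nd ed. Springer.
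- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*.
- C. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*
- G. Papandreou and A. Yuille (2011). Perturb-and-MAP random fields. *ICCV*.
- F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová (2019). Typology of phase transitions in Bayesian inference problems. arXiv:1806.11013.
- D. Schlesinger and B. Flach (2006). Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden.
- A. Schrijver (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*.
- A. Shapiro (2006). On complexity of multistage stochastic programs. *Oper. Res. Lett.*
- Y. Yang, A. Chen, L. Orecchia and C. Ma (2024). Top-$K$ ranking with a monotone adversary. arXiv:2402.07445.
- Y. Yang and C. Ma (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
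- Q. Yu and Y. Polyanskiy (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. Preprint.
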